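# Sharp Capacity Bounds for Margin based Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the number of labelings of a weighted graph that agree, with a margin, with the weighted vote of the neighbors at every node. A network of $n$ nodes with arbitrary real weights and no self-loops has at most $2^{n/(1+\kappa^2)}$ such labelings of Euclidean margin $\kappa$. Disjoint cliques attain this bound. An undirected graph with $r$ normalized eigenvalues above $\tau\ge0$ has at most $(1+2\frac{1-\tau}{\gamma-\tau})^r$ labelings of relative margin $\gamma>\tau$. This bound does not depend on $n$, and its base is optimal within a constant factor. The proofs rest on an entropy inequality and on a Danzer–Grünbaum theorem for indefinite forms. A convex algorithm lists all these labelings exactly, in time exponential only in $r$. Consequences are derived for transductive inference, one-class learning and clustering.

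**Keywords:** Graph Cuts, Transductive Inference, Hopfield Networks, Entropy Inequalities, Threshold Rank, Convex Optimization

## 1 Introduction

Transductive inference by graph cuts [7] works when few labelings fit the graph well. If fit is measured by the total weight of a cut, classical counting results apply [15]. Pelckmans, Shawe-Taylor, Suykens and De Moor [21] proposed a node-wise measure: each label must win the weighted vote of its neighbors by a prescribed margin. They bounded the size of the resulting class $\mathbb H_\rho$ by $\sum_{j\le\vartheta}\binom nj$, where $\vartheta$ is the Kingdom-capacity of [22]. Their linear relaxation for this class performed poorly. They therefore passed to the average margin, for which they proved a bound $(en/k)^k$ with $k$ a number of small Laplacian eigenvalues. Two questions remained: how large is the margin class, and when can one optimize over it?

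The same class occurs in other fields. Its members are the robust fixed points of a Hopfield network. The classical capacity results ask how many arbitrary [1] or random [10] patterns can be made stable, while structured families can be much larger [12]. Its members are also the locally stable cuts of Bilu, Daniely, Linial and Saks [6], who showed that dense and metric instances have only polynomially many. Lists of size independent of $n$ are known for clustering with a margin [4] and, through subspace enumeration, for graphs with few large eigenvalues [16, 3]. Those lists contain only approximations, and their size bounds grow as the permitted error shrinks.

This paper bounds the number of labelings themselves. If the vote at node $i$ is won by $\kappa_i$ times the Euclidean norm of its weights, then
$$\log_2|\mathbb H_\rho|\le\sum_{i=1}^n\frac1{1+\kappa_i^2}.\tag{1}$$
The weights may be signed and asymmetric. If the graph is undirected, each vote is won by a fraction $\gamma$ of the degree, and $r_\tau$ normalized eigenvalues exceed $\tau\in[0,\gamma)$, then
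$$|\mathbb H_\rho|\le\Big(1+2\,\frac{1-\tau}{\gamma-\tau}\Big)^{r_\tau}.\tag{2}$$
Inequality (1) is attained. Inequality (2) depends neither on $n$ nor on the range of the weights, although a labeling of small margin may have most of its norm outside the leading eigenspace.

On the algorithmic side, the maximal margin program of [21] contains the Min Max $s$–$t$ Cut problem: join two copies of an instance by heavy edges that equalize the degrees. That problem is NP-hard [14], and its natural relaxations have integrality gaps linear in $n$ [8]. We show that the program is nevertheless solved exactly in time $(2/(\gamma-\tau))^{O(r_\tau)}$ times a fixed polynomial.

Section 2 proves the capacity bounds and derives their consequences for learning. Section 3 gives the algorithm and treats one-class labels and clustering. Section 4 presents extremal examples.

## 2 Capacity of the Margin Class on a Deterministic Graph

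### 2.1 Stable Labelings

Let $W\in\mathbb R^{n\times n}$ have zero diagonal and nonzero rows $w_1,\dots,w_n$. Fix margins $\rho_1,\dots,\rho_n>0$ and define the class of *stable* labelings
$$\mathbb H_\rho=\big\{q\in\{-1,1\}^n:\ q_i(Wq)_i\ge\rho_i\ \text{ for all }i\big\}.$$
The ratio $\kappa_i=\rho_i/\|w_i\|_2$ is Gardner's stability parameter [10]. For $K$ classes, let $\mathbb H^K_\rho$ consist of all $z\in\{1,\dots,K\}^n$ with
$$\sum_j w_{ij}\big(I(z_j=z_i)-I(z_j=c)\big)\ge\rho_i\qquad\text{for all } i\text{ and all }c\ne z_i.\tag{3}$$
For $K=2$ this is $\mathbb H_\rho$.

The *symmetric setting* is the following special case: $W=W^T$, numbers $d_i\ge\sum_j|w_{ij}|$ are given, and $\rho_i=\gamma d_i$ with $0<\gamma\le1$. Taking $d_i$ to be the degree of $i$ gives a relative margin. Taking every $d_i$ to be the maximal degree gives the constant margin of [21]. Put $D=\operatorname{diag}(d)$, and let $\lambda_1,\dots,\lambda_n\in[-1,1]$ be the eigenvalues of $D^{-1/2}WD^{-1/2}$. For $0\le\tau<\gamma$, the *threshold rank* is $r_\tau=|\{k:\lambda_k>\tau\}|$.

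**Lemma 1 (Differences)** *Let $z,z'\in\mathbb H^K_\rho$ and $\Delta_i=e_{z_i}-e_{z'_i}\in\mathbb R^K$, where $e_c$ is a standard basis vector. Then for every $i$,*
$$\Big\langle\Delta_i,\sum_jw_{ij}\Delta_j\Big\rangle\ge\rho_i\|\Delta_i\|^2.$$

**Proof:** If $z_i=z'_i$, both sides vanish. Otherwise add (3) for $z$ with $c=z_i'$ to (3) for $z'$ with $c=z_i$, and use $\|\Delta_i\|^2=2$. □

### 2.2 An Entropy Approach

A subspace of dimension $k$ contains at most $2^k$ sign vectors. The next theorem replaces the dimension by the squared Frobenius norm of any linear map that does not shrink distances within the set. We write $H$ for Shannon entropy in nats.

**Theorem 1 (Entropy Inequality)** *Let $X\subset(\mathbb R^K)^n$ be finite, let $A\in\mathbb R^{n\times n}$ be positive semidefinite, and let $s_1,\dots,s_n>0$. Suppose that every $\Delta\in X-X$ satisfies*
$$\sum_{i,j}A_{ij}\langle\Delta_i,\Delta_j\rangle\ge\sum_is_i\|\Delta_i\|^2.\tag{4}$$
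*Then every random element $Z=(Z_1,\dots,Z_n)$ of $X$ satisfies*
$$H(Z)\le\sum_i\frac{A_{ii}}{s_i}\,H(Z_i).$$

**Proof:** Fix any numbers $c_i>A_{ii}/s_i$. By compactness, some law $\mu$ on $X$ maximizes
$$\Phi(\mu)=H(Z)-\sum_ic_iH(Z_i).$$
We show that $\mu$ is a point mass. Then $\Phi\le0$ for every law, and the theorem follows on letting $c_i$ decrease to $A_{ii}/s_i$.

Let $f$ be a real function on the support of $\mu$ with $\mathbb Ef=0$, and put $f_i=\mathbb E[f\mid Z_i]$. For small $|t|$, the measure $(1+tf)\mu$ is a law. Its $i$th marginal has density $1+tf_i$ with respect to that of $\mu$. At $t=0$, the second derivatives of $H(Z)$ and $H(Z_i)$ are $-\mathbb Ef^2$ and $-\mathbb Ef_i^2$. Maximality of $\mu$ therefore gives
$$\sum_ic_i\,\mathbb Ef_i^2\le\mathbb Ef^2.\tag{5}$$

Now take $f=\sum_ig_i$, where $g_i$ is a centered function of $Z_i$. By Cauchy–Schwarz,
$$\mathbb Ef^2=\sum_i\mathbb E[f_ig_i]\le\Big(\sum_ic_i\mathbb Ef_i^2\Big)^{1/2}\Big(\sum_i\frac{\mathbb Eg_i^2}{c_i}\Big)^{1/2}.$$
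Together with (5), this yields
$$\mathbb E\Big(\sum_ig_i\Big)^2\le\sum_i\frac{\mathbb Eg_i^2}{c_i}.\tag{6}$$

Write $A=B^TB$, $\bar Z_i=Z_i-\mathbb EZ_i$ and $v_i=\mathbb E\|\bar Z_i\|^2$. Apply (6) to $g_i=B_{ki}(\bar Z_i)_a$, and sum over the rows $k$ of $B$ and the coordinates $a\le K$. This gives
$$\sum_{i,j}A_{ij}\,\mathbb E\langle\bar Z_i,\bar Z_j\rangle\le\sum_i\frac{A_{ii}}{c_i}v_i.$$
Averaging (4) over the difference of two independent copies of $Z$ shows that the left side is at least $\sum_is_iv_i$. Since $A_{ii}/c_i<s_i$ for all $i$, every $v_i$ is zero. Hence $\mu$ is a point mass. □

Multiplicative perturbation of an extremal law is a known device in information theory [11]. The equivalence of (5) and (6) appears in the study of the maximal correlation ribbon [5]. Entropic independence [2] also passes from covariance bounds to entropy bounds, but there the covariances are bounded from above. Here (4) forces large correlations under every nondegenerate law on $X$.

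Theorem 1 leads to a semidefinite bound on capacity, in the spirit of the Lovász bound on Shannon capacity [20].

**Definition 1 (Certificate)** *A certificate consists of $A\succeq0$, $s\in\mathbb R^n_{>0}$ and $\nu\in\mathbb R^n_{\ge0}$ such that*
$$A-\operatorname{diag}(s)\succeq C+C^T,\qquad C=\operatorname{diag}(\nu)\big(W-\operatorname{diag}(\rho)\big).\tag{7}$$
*Its weights are $c_i=A_{ii}/s_i$ and its value is $\sum_ic_i$. Let $\theta$ be the infimum of the values of all certificates.*

**Theorem 2 (Capacity Bound)** *For every certificate, every random element $Z$ of $\mathbb H_\rho^K$ satisfies $H(Z)\le\sum_ic_iH(Z_i)$. Moreover,*
$$|\mathbb H^K_\rho|\le K^{\theta}\qquad\text{and}\qquad\theta\le\sum_{i=1}^n\frac1{1+\kappa_i^2}.\tag{8}$$
*In the symmetric setting one also has, for every $0\le\tau<\gamma$,*
$$\theta\le\sum_k\frac{(\lambda_k-\tau)_+}{\gamma-\tau}\qquad\text{and}\qquad\theta\le\frac1{\gamma^2}\sum_{i,j}\frac{w_{ij}^2}{d_id_j}.\tag{9}$$

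**Proof:** Encode $z$ by $(e_{z_1},\dots,e_{z_n})$. By Lemma 1, every difference $\Delta$ of stable labelings satisfies $\sum_{i,j}C_{ij}\langle\Delta_i,\Delta_j\rangle\ge0$. Applying (7) in each of the $K$ coordinates and summing gives (4). Theorem 1 now gives the entropy bound. For uniform $Z$ it gives $|\mathbb H_\rho^K|\le K^\theta$, because $H(Z_i)\le\ln K$.

For the second part of (8), choose
$$s_i=1,\qquad\nu_i=\frac{\kappa_i}{(1+\kappa_i^2)\|w_i\|_2},\qquad B=I+C,\qquad A=B^TB.$$
Then $A-I=C+C^T+C^TC$, so (7) holds. The $i$th row of $B$ is
$$\frac{e_i+\kappa_iw_i/\|w_i\|_2}{1+\kappa_i^2}.$$
As $w_{ii}=0$, its squared norm is $1/(1+\kappa_i^2)$. The value $\operatorname{tr}A$ is the sum of these squared norms.

For (9), choose $\nu_i=1/2$ and $s_i=(\gamma-\tau)d_i$. Condition (7) becomes $A\succeq W-\tau D$. It holds when $D^{-1/2}AD^{-1/2}$ is the positive part of $D^{-1/2}WD^{-1/2}-\tau I$, which gives the first bound. For the second, take $\tau=\gamma/2$ and use $(2\lambda/\gamma-1)_+\le\lambda^2/\gamma^2$. □

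This proves (1). Biases at the nodes would cancel in Lemma 1, so the bound covers threshold networks with biases as well. For the directed $k$-nearest neighbor rule with every vote won by $\gamma k$, it reads $|\mathbb H_\rho|\le2^{n/(1+\gamma^2k)}$.

### 2.3 An Inertia Approach

The exponent in (9) grows like $1/(\gamma-\tau)$ as $\tau$ approaches $\gamma$. A different argument reduces this growth to a logarithm.

Danzer and Grünbaum [9] proved that a set in $\mathbb R^r$ with no obtuse angle has at most $2^r$ points, by packing shrunken copies of its convex hull. We adapt the idea of shrunken copies to indefinite forms. The set may now span arbitrarily many dimensions, so we replace the convex hull by a self-similar set.

**Theorem 3 (Packing for Indefinite Forms)** *Let $M$ be a symmetric matrix with $r$ positive eigenvalues, let $X\subset\mathbb R^n$ be finite, and let $\Lambda\ge1$. Suppose that all $\Delta,\Delta'\in X-X$ with $\Delta\ne0$ satisfy*
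$$\Delta^TM\Delta>0\qquad\text{and}\qquad|\Delta^TM\Delta'|\le\Lambda\,\Delta^TM\Delta.$$
*Then $|X|\le(1+2\Lambda)^r$.*

**Proof:** Assume $|X|\ge2$, and let $a>0$ be the least value of $\Delta^TM\Delta$ over nonzero differences. Write $M=UU^T-N$ with $U\in\mathbb R^{n\times r}$ and $N\succeq0$. Fix $0<\epsilon<1/(1+2\Lambda)$, so that
$$\beta=1-\frac{2\Lambda\epsilon}{1-\epsilon}>0.$$

Map each sequence $(x_0,\dots,x_{k-1})\in X^k$ to the point $U^T\sum_j\epsilon^jx_j\in\mathbb R^r$. All these points lie in a ball whose radius does not depend on $k$.

Take two distinct sequences, with termwise differences $\Delta_j$, and put $Y=\sum_j\epsilon^j\Delta_j$. Charging each cross term to its smaller index gives
$$\begin{aligned}\|U^TY\|^2\ \ge\ Y^TMY&=\sum_j\epsilon^{2j}\Delta_j^TM\Delta_j+2\sum_{j<l}\epsilon^{j+l}\Delta_j^TM\Delta_l\\&\ge\beta\sum_j\epsilon^{2j}\Delta_j^TM\Delta_j\ \ge\ \beta a\,\epsilon^{2k}.\end{aligned}$$
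Thus the $|X|^k$ points are pairwise at distance at least $\sqrt{\beta a}\,\epsilon^k$. Comparing volumes in $\mathbb R^r$ yields $|X|^k\le(c\,\epsilon^{-k})^r$, with $c$ independent of $k$. Take $k$th roots and let $k\to\infty$ to obtain $|X|\le\epsilon^{-r}$. Finally, let $\epsilon$ increase to $1/(1+2\Lambda)$. □

**Theorem 4 (Cardinality of $\mathbb H_\rho$)** *In the symmetric setting, let $0\le\tau<\gamma$ and $\Lambda=(1-\tau)/(\gamma-\tau)$. Then*
$$|\mathbb H_\rho|\le(1+2\Lambda)^{r_\tau}.$$

**Proof:** By Sylvester's law of inertia, $M=W-\tau D$ has $r_\tau$ positive eigenvalues. Every stable $q$ satisfies
$$(\gamma-\tau)d_i\le q_i(Mq)_i\le(1-\tau)d_i.\tag{10}$$
For any two sign vectors $q,q'$, define $\operatorname{dist}(q,q')=\sum_{i:q_i\ne q_i'}d_i$. Their difference $\Delta=q-q'$ satisfies
$$\Delta^TM\Delta=2\sum_{i:\,q_i\ne q'_i}\big(q_i(Mq)_i+q_i'(Mq')_i\big).\tag{11}$$
If both are stable, this is at least $4(\gamma-\tau)\operatorname{dist}(q,q')$.

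By (10), any difference $\Delta'$ of stable labelings has $|(M\Delta')_i|\le2(1-\tau)d_i$. Hence $|\Delta^TM\Delta'|\le4(1-\tau)\operatorname{dist}(q,q')$, and Theorem 3 applies. □

This also connects capacity to the "kingdoms" of [22]. Take nonnegative weights, let $d_i$ be the degrees, and let $\gamma=1-\epsilon$ with $0<\epsilon\le1/2$. The choice $\tau=1-2\epsilon$ gives $|\mathbb H_\rho|\le5^{r_\tau}$. By [18], a graph whose normalized Laplacian has $2k$ eigenvalues at most $\lambda$, with $k\ge2$, contains $k$ disjoint sets of conductance $O(\sqrt{\lambda\log k})$. So $5^{2k}$ stable labelings force $k$ disjoint sets of conductance $O(\sqrt{\epsilon\log k})$.

### 2.4 Generalization and Exact Recovery

Let $\mathcal R(q)$ be the fraction of nodes on which $q$ differs from the true labeling $y$. Let $\mathcal R_{\mathcal S}(q)$ be that fraction on a uniform sample $\mathcal S$ of $n_s$ nodes. Hoeffding's inequality for sampling without replacement [13] and a union bound give, with probability at least $1-\delta$,
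$$\mathcal R(q)\le\mathcal R_{\mathcal S}(q)+\sqrt{\frac{\ln|\mathbb H_\rho|+\ln(1/\delta)}{2n_s}}\qquad\text{for all }q\in\mathbb H_\rho.$$
One may now substitute $\theta\ln2$ or, in the symmetric setting, $r_\tau\ln(1+2\Lambda)$ for $\ln|\mathbb H_\rho|$. No factor $\ln n$ appears.

The entropy form of Theorem 2 gives more: a number of labels depending only on the certificate suffices to predict *every* node correctly.

**Theorem 5 (Exact Recovery)** *Let $\mathbb H_\rho$ be nonempty, let $0<\delta<1$, and fix a certificate with weights $c_i$ and value $\theta'$. Put $T=\ln(\theta'/\delta)$, and observe the label of node $i$ independently with probability $1-e^{-c_iT}$. The expected number of labels is at most $\theta'\ln(\theta'/\delta)$. There is a randomized rule that recovers each $y\in\mathbb H_\rho$ exactly with probability at least $1-\delta$.*

**Proof:** Since $\mathbb H_\rho=-\mathbb H_\rho$, Theorem 2 gives $\theta'\ge1$, so $T>0$. The bound on the number of labels follows from $1-e^{-x}\le x$.

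Reveal node $i$ at an independent exponential time of rate $c_i$, and let $\mathcal S_t$ be the set revealed by time $t$. Let $Z$ have any prior on $\mathbb H_\rho$, and put $h(t)=\mathbb E_{\mathcal S_t}H(Z\mid Z_{\mathcal S_t})$. By the chain rule, and by Theorem 2 applied to each conditional law,
$$h'(t)=-\mathbb E_{\mathcal S_t}\sum_ic_iH(Z_i\mid Z_{\mathcal S_t})\le-h(t).$$
Thus $h(T)\le e^{-T}\theta'\ln2\le\delta$.

Any law $p$ satisfies $1-\max p\le-\ln\max p\le H(p)$. So the posterior mode errs with probability at most $\delta$. This holds for every prior, and the minimax theorem for finite games supplies the required rule. □

## 3 A Convex Algorithm

### 3.1 A Quadratic Programming Approach

Subsections 3.1 and 3.2 concern the symmetric setting. Fix $\tau$, and put $\eta=\gamma-\tau$, $r=r_\tau$ and $v=\sum_id_i$. The spectral decomposition of $D^{-1/2}WD^{-1/2}$ gives
$$M=W-\tau D=UU^T-N,\qquad U\in\mathbb R^{n\times r},\quad\|D^{-1/2}U\|\le1,\quad N\succeq0.$$
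The following program reconstructs a stable labeling $q$ from the $r$ numbers $U^Tq$.

**Definition 2 (Decoder)** *For $m\in\mathbb R^r$, let $z$ be any solution of the convex quadratic program*
$$\min_{z\in[-1,1]^n}\ \tfrac12z^TNz-z^TUm,\tag{12}$$
*and put $Q(m)=\operatorname{sign}(z)$, where $\operatorname{sign}(0)=1$.*

**Lemma 2 (Decoding)** *For all $q\in\mathbb H_\rho$ and $m\in\mathbb R^r$,*
$$\operatorname{dist}(q,Q(m))\le\frac{2\,\|m-U^Tq\|^2}{\eta^2}.$$

**Proof:** Put $\xi=q-z$ and $S=\sum_id_i|\xi_i|$. Since $\xi_i=q_i|\xi_i|$, inequality (10) gives $\eta S\le\xi^TMq$. Optimality of $z$ gives $\xi^T(Um-Nz)\le0$. Subtracting,
$$\eta S\le\xi^TU(U^Tq-m)-\xi^TN\xi\le\|U^T\xi\|\,\|U^Tq-m\|.$$
Also $\|U^T\xi\|^2\le\xi^TD\xi\le2S$, so $S\le2\|U^Tq-m\|^2/\eta^2$. Every node at which $Q(m)$ differs from $q$ has $|\xi_i|\ge1$. Hence $\operatorname{dist}(q,Q(m))\le S$. □

This already gives a learner that solves a single convex program. Let $y\in\mathbb H_\rho$, draw $n_s$ nodes independently with probabilities $d_i/v$, and let $u_i$ be the $i$th row of $U$. The sample mean $\hat m$ of $v\,y_iu_i/d_i$ is unbiased for $U^Ty$, and
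$$\mathbb E\|\hat m-U^Ty\|^2\le\frac v{n_s}\|D^{-1/2}U\|_F^2\le\frac{vr}{n_s}.$$
So the expected degree-weighted error rate $\mathbb E\operatorname{dist}(y,Q(\hat m))/v$ is at most $2r/(\eta^2n_s)$.

### 3.2 Listing All Stable Labelings

Decoding every point of one sufficiently fine grid would cost a factor $(v/d_{\min})^{r/2}$, where $d_{\min}=\min_id_i$. This can be exponential in the input length even for $r=1$. We instead refine the grid gradually and prune at each scale. Pruning uses the hinge loss
$$\ell(x)=\sum_i\big(\gamma d_i-x_i(Wx)_i\big)_+,\qquad x\in\{-1,1\}^n.$$

**Lemma 3 (Soft Margins)**

*(i) If $q\in\mathbb H_\rho$, then $\ell(x)\le4\operatorname{dist}(x,q)$ for every labeling $x$.*

*(ii) For any $\delta>0$, a set of labelings with losses at most $\delta$ and pairwise distances at least $2\delta/\eta$ has at most $(1+8/\eta)^r$ elements.*

**Proof:** (i) Let $J$ be the set where $x$ and $q$ differ. A node $i\in J$ contributes at most $2d_i$ to $\ell(x)$. A node $i\notin J$ contributes at most $2\sum_{j\in J}|w_{ij}|$. By symmetry of $W$, each of the two groups contributes at most $2\operatorname{dist}(x,q)$.

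(ii) Let $\Delta=x-x'$ for distinct elements $x,x'$ of the set. Identity (11) gives
$$\Delta^TM\Delta\ge4\eta\operatorname{dist}(x,x')-4\delta\ge2\eta\operatorname{dist}(x,x').$$
Every sign vector $x$ has $|(Mx)_i|\le2d_i$. Hence $|\Delta^TM\Delta'|\le8\operatorname{dist}(x,x')$ for any other difference $\Delta'$. Apply Theorem 3 with $\Lambda=4/\eta$. □

**Theorem 6 (Exact Listing)** *Given rational $W,d,\gamma,\tau$ of total bit length $b$, a deterministic algorithm lists $\mathbb H_\rho$ in time $(2/\eta)^{O(r)}\,b^{O(1)}$.*

**Proof:** The algorithm keeps a scale $a$ and a list $\mathcal L$ of at most $(1+8/\eta)^r$ labelings. The invariant is that every $q\in\mathbb H_\rho$ is within distance $18a/\eta$ of some member of $\mathcal L$. Initially $a=v$ and $\mathcal L$ holds one arbitrary labeling. Each round has three steps.

1. For each $x\in\mathcal L$, cover the ball of radius $17\sqrt{a/\eta}$ around $U^Tx$ by grid points, to accuracy $\eta\sqrt a/8$. Compute the candidate $Q(m)$ at every grid point $m$.
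2. If $a<d_{\min}$, output the stable candidates and stop.
3. Otherwise discard the candidates with loss above $4a$. Replace $\mathcal L$ by a maximal subset of the remaining ones with pairwise distances at least $8a/\eta$. Then halve $a$.

*Correctness.* Let $q\in\mathbb H_\rho$, and let $x\in\mathcal L$ be given by the invariant. Then $\|U^T(q-x)\|\le2\sqrt{18a/\eta}$, which is less than half the radius in step 1. So some grid point $m$ is within $\eta\sqrt a/8$ of $U^Tq$, and Lemma 2 gives $\operatorname{dist}(q,Q(m))\le a$.

If $a<d_{\min}$, this candidate equals $q$. Otherwise it passes the loss test by Lemma 3(i). By maximality, $q$ is then within $a+8a/\eta\le18(a/2)/\eta$ of the new list. Lemma 3(ii) with $\delta=4a$ bounds the size of that list. The invariant is preserved.

*Running time.* There are at most $\log_2(v/d_{\min})+2$ rounds. The ratio of radius to accuracy in step 1 is $O(\eta^{-3/2})$. By a volume comparison, a cubic grid of spacing $\Theta(\eta\sqrt{a/r})$ needs $(2/\eta)^{O(r)}$ points per ball. A rational convex quadratic program can be solved exactly in polynomial time [17].

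*Precision.* Compute $r$ exactly by symmetric Gaussian elimination. From a spectral decomposition with polynomially many bits, obtain rational $U\in\mathbb Q^{n\times r}$ and $N\succeq0$ with $\|D^{-1/2}U\|\le2$ and
$$\|D^{-1/2}(M-UU^T+N)D^{-1/2}\|\le\zeta=\frac\eta4\sqrt{\frac{d_{\min}}{2v}}.$$
The ball in step 1 still contains $U^Tq$. In the proof of Lemma 2, the quantity $\|m-U^Tq\|$ is replaced by $2\|m-U^Tq\|+\zeta\sqrt v$. This is at most $\eta\sqrt a/2$, since $a\ge d_{\min}/2$ in every round. So $\operatorname{dist}(q,Q(m))\le a$ still holds. Losses and distances are computed exactly. □

Scanning the list solves the maximal margin integer program of [21] exactly, with or without a balancing constraint. If the true labeling is stable, the halving algorithm [19] run on the list makes at most $r\log_2(1+2\Lambda)$ mistakes, in whatever order the nodes are presented.

### 3.3 One-Class Labels and Clustering

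Suppose that $y\in\mathbb H_\rho$ has positive set $P$, and that only $n_s$ independent uniform samples from $P$ are observed. Among the stable labelings that are positive on the sample, choose one with the fewest positive nodes. By a union bound, it misses at most $\epsilon|P|$ nodes of $P$ with probability at least $1-|\mathbb H_\rho|e^{-\epsilon n_s}$. It has at most $|P|$ positive nodes, so it then makes at most $2\epsilon|P|$ errors in total. Thus $(\theta\ln2+\ln(1/\delta))/\epsilon$ positive labels suffice with probability $1-\delta$, however small $P$ is.

When no labels are available, call a partition of the nodes a *stable clustering* if (3) holds against every other cluster and against an empty cluster. The number of clusters is not prescribed.

**Theorem 7 (Number of Clusterings)** *Every stable clustering has at most $\theta$ clusters. The number of stable clusterings is at most*
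$$\mathrm B_\theta=\frac1e\sum_{K\ge1}\frac{K^\theta}{K!},$$
*which for a positive integer $\theta$ is the Bell number.*

**Proof:** For $K\ge k$, a stable clustering with $k$ clusters yields $K!/(K-k)!$ elements of $\mathbb H^K_\rho$. Different clusterings yield different elements. Comparing with $K^\theta$ as $K\to\infty$ gives $k\le\theta$.

Let $N_k$ count the stable clusterings with $k$ clusters. Theorem 2 gives
$$\sum_{k\le K}\frac{N_k}{(K-k)!}\le\frac{K^\theta}{K!}.$$
Summed over $K\ge1$, the left side becomes $e\sum_kN_k$. The last assertion is Dobiński's formula. □

## 4 Examples

**Disjoint cliques.** Take $k$ disjoint cliques with unit weights, each of size at least two, and let $\rho_i$ be the degree of $i$. A node in a clique of size $p$ has $\kappa_i^2=p-1$, so the sum in (8) equals $k$. There are exactly $K^k$ stable labelings with $K\ge2$ classes, and $\mathrm B_k$ stable clusterings. Theorems 2 and 7 therefore hold with equality. In particular, let $\kappa^2$ be a positive integer such that $1+\kappa^2$ divides $n$. Then the maximal number of fixed points of stability $\kappa$, over all networks with $n$ nodes, is exactly $2^{n/(1+\kappa^2)}$.

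**Staircases.** Let $\Lambda=(1-\tau)/(\gamma-\tau)\ge2$, $L=\lfloor\Lambda/2\rfloor$ and $\omega=(1-\tau)/2$. We first allow loops. Take two anchors $a^+,a^-$ and $k$ groups, each with nodes $1,\dots,L$. Within each group set
$$w_{jj'}=\frac\omega L+\tau I(j=j'),\qquad w_{ja^\pm}=\frac\omega2\Big(1\pm\frac{L+1-2j}L\Big).$$
These weights are nonnegative, and every group node has degree one. Give the anchors loops so heavy that they have relative margin $\gamma$ under every labeling.

Label $a^\pm$ by $\pm1$. In each group choose $t\in\{0,\dots,L\}$ and label exactly the first $t$ nodes positively. Then
$$(Wq)_j=\tau q_j+\frac\omega L(2t-2j+1),\qquad\text{so}\qquad q_j(Wq)_j\ge\tau+\frac\omega L\ge\gamma.$$
This gives $(L+1)^k$ stable labelings. On the group nodes, $W-\tau D$ has rank $k$, so $r_\tau\le k+2$ by interlacing.

To remove the loops, replace node $i$ by two twins joined by an edge of weight $w_{ii}$, and each edge $ij$ by four edges of weight $w_{ij}/2$. Degrees are preserved, as are the margins of labelings that agree on twins. The additional eigenvalues are $-w_{ii}/d_i\le0$.

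Consequently, for $r\ge3$, the largest value of $|\mathbb H_\rho|$ over graphs with $r_\tau\le r$ lies between
$$(\Lambda/2)^{r-2}\qquad\text{and}\qquad(1+2\Lambda)^r.$$
The base in Theorem 4 is thus optimal within a constant factor. By output size, the exponential term in Theorem 6 is optimal in general, up to the constant in its exponent.

**Metric and dense instances.** Let $-w_{ij}$ be a metric on $n$ points and $d_i=\sum_j|w_{ij}|$. The stable labelings are then the $\frac{1+\gamma}{1-\gamma}$-locally stable cuts of [6]. The triangle inequality gives $n|w_{ij}|\le d_i+d_j$, so
$$\sum_{i,j}\frac{w_{ij}^2}{d_id_j}\le\frac1n\sum_{i,j}|w_{ij}|\Big(\frac1{d_i}+\frac1{d_j}\Big)=2.$$
By (9), every finite metric space has at most $4^{1/\gamma^2}$ such cuts. Since $r_{\gamma/2}\le8/\gamma^2$, they can be listed deterministically in polynomial time, with an exponent independent of $\gamma$. Dense instances, with $|w_{ij}|\le c\,d_i/n$, likewise have at most $2^{c/\gamma^2}$ stable labelings. In both cases a constant replaces the polynomial bound of [6].

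## 5 Conclusions

A node-wise margin makes a graph no richer than a disjoint union of $\theta$ cliques, as measured by its numbers of stable labelings and clusterings. The worst-case dependence on the threshold rank is also determined, and a convex algorithm lists the class in a corresponding time. The bounds are extremal statements and do not characterize each individual graph: a long cycle has large threshold rank but only two labelings of positive margin. It remains open to find the exact maximum in (1) when $\kappa^2$ is not an integer, and the best base in (2).
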